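# A Bernstein–von Mises Theorem for Poisson Streams of Analytic Pulses Up to the Critical Count Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stationary Poisson stream of overlapping pulses, each with $p$ continuous parameters, is sampled regularly in white Gaussian noise of level $\sigma$. We find the exact range of count rates at which individual pulses can be estimated with an error of order $\sigma$. The model is known, the marks are bounded with a smooth positive density, and the pulses satisfy analyticity, nondegeneracy and finite identifiability conditions, which we verify for Gaussian and band-limited examples. Let $\lambda$ be the mean number of pulses per sample and $B$ the fraction of the Nyquist band that they occupy. If $\lambda p<B$ and the record grows fast enough as $\sigma\to0$, the posterior distribution of the pulses in a bounded region selects their true number and approaches, in total variation, a Gaussian law with the Cramér–Rao covariance. No separation between pulses is assumed. If $\lambda p\ge B$, no list of estimates of bounded length comes within $O(\sigma)$ of a pulse of that region with nonvanishing probability. The result holds in every dimension. For three-parameter neutron pulses followed by a Gaussian shaping filter, the critical count rate is one third of the sampling frequency.**

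***Index Terms*—Bayesian methods, Bernstein–von Mises theorem, deconvolution, pile-up, Poisson process.**

## I. INTRODUCTION

Radiation detectors, ultrasonic probes and microscopes record sums of pulses triggered by random events. The user wants the number of events and the parameters of each one. A higher event rate shortens the experiment, but it also makes the pulses pile up. It is therefore important to know how far the rate can be raised before individual events can no longer be measured accurately.

Andrieu, Barat and Doucet [1] proposed a continuous-time Bayesian treatment aimed at the overlapping case, where low-intensity approximations such as [12] fail. They proved that their reversible jump sampler converges to the posterior distribution, and on neutron data they found sharp, sometimes bimodal, marginals. Their analysis leaves open whether the posterior itself is accurate, and up to what rate.

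Existing accuracy results concern other regimes. Super-resolution theory treats separated sources [4], sources on a grid with uniformly bounded local density [6], or finite clusters [2], [21]. The theory of finite rate of innovation [20] suggests that one sample per parameter should suffice, and Cramér–Rao bounds are known for finite streams [3]. Its reconstruction theorems for infinite streams [7], [8], [18] require a bound on the number of pulses in every window, which a Poisson process violates at every rate. A threshold for noise sensitivity is known for independent signal entries and random or optimized measurements [22]. In spectrometry, [15] studies the saturation of decision-based detectors, and [13] estimates the mark distribution without resolving the pulses.

Here we obtain the limiting form of the posterior at every rate below the parameter-counting bound, and we show that accuracy of order $\sigma$ is lost at and above that bound. The classical Bernstein–von Mises argument does not apply. There are infinitely many nuisance pulses, the Jacobian of the model has no bounded left inverse, and arbitrarily dense clusters occur. Even uniqueness of the noiseless solution, which is one step of our proof, gives no rate of convergence. We obtain the rate by showing that the information lost to ill-conditioning is summable over all noise scales.

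Several ingredients are borrowed. We use the relation between information and estimation error [11] and integration by parts as in the van Trees inequality [10]. The identification step is a stochastic analog of Terracini's lemma and of the contact-locus method in tensor decomposition [5], [16]. The passage from global entropy to individual pulses is related to the pinning argument of [17].

Section II gives the model and Section III the assumptions. Section IV states the main theorem, and Section V applies it. Section VI lists open questions. Notation is collected in Appendix A, and the proof is in Appendix B.

## II. FILTERED POISSON PROCESS PROBLEM

### A. Problem Statement

Samples are taken on $\mathbb Z^d$, so the sampling period is the unit of length. A pulse has parameter $\theta=(t,\xi)\in\Theta=\mathbb R^d\times\Xi$. The mark space $\Xi$ is a bounded open box in $\mathbb R^q$, or a single point if $q=0$. Put $p=d+q$.

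The pulses form a Poisson process $X$ with intensity
$$\nu(d\theta)=\lambda\,\mu(\xi)\,dt\,d\xi ,$$
where the probability density $\mu$ is positive and $C^1$ on $\overline\Xi$. With $h_\theta=(h(i-t;\xi))_{i\in\mathbb Z^d}\in\ell^2$, the real-valued observations are
$$Y_i=\Phi_i+\sigma N_i,\qquad \Phi_i=\int h_\theta(i)\,(X-\nu)(d\theta). \tag{1}$$
The $N_i$ are independent standard Gaussian variables, independent of $X$. For integrable $h$, $\Phi_i$ is the sum of the pulses minus a known constant. The centering also allows sinc tails.

### B. Bayesian Detection/Estimation Aims

For $D\subset\mathbb Z^d$, let $\Theta_D=(D+[0,1)^d)\times\Xi$, and let $X_D$ be the part of $X$ in $\Theta_D$. Fix a finite $D$. We write $X_D=(k,\mathbf x)$, where $k$ is the number of pulses and $\mathbf x\in\mathbb R^{kp}$ lists them by increasing first coordinate.

Our object is the posterior law of $(k,\mathbf x)$ given a finite record $Y_O=(Y_i)_{i\in O}$. All other pulses, including those outside the record, are unknown and are integrated out. The quantities $h,\lambda,\mu,\sigma$ are known.

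## III. ASSUMPTIONS ON THE PULSES AND THE RECORD

Let $H(\theta,\omega)$, $\omega\in\mathbb T=[-\frac12,\frac12)^d$, be the Fourier transform of the sequence $h_\theta$. Let $V_\theta:\mathbb R^p\to\ell^2$ be the Jacobian of $\theta\mapsto h_\theta$, and let $T_\theta$ be its range.

**(A1) Analyticity.** There are a complex neighborhood $U$ of $\overline\Xi$ and constants $C,\varrho\ge1$ such that, for almost every $\omega$, $H(\cdot,\omega)$ extends holomorphically to $\mathbb C^d\times U$ and
$$|H(z,\zeta,\omega)|\le C\exp(C|\operatorname{Im}z|^\varrho).$$

**(A2) Nondegeneracy.** $V_\theta$ is injective for almost every $\theta$. All the functions $H(\theta,\cdot)$ vanish outside a set $\Omega\subset\mathbb T$ of measure $B>0$. Every nonzero vector in the algebraic span of the spaces $T_\theta$ has a Fourier transform that is nonzero almost everywhere on $\Omega$.

If one mark coordinate is an amplitude, write $\theta=(\theta^\circ,a)$ and $h_\theta=a\,u_{\theta^\circ}$. Otherwise put $\theta^\circ=\theta$.

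**(A3) Finite identifiability.** For every $k\ge1$ and almost every $(\theta_1,\dots,\theta_k)$, any $\theta$ with $T_\theta\subset T_{\theta_1}+\dots+T_{\theta_k}$ satisfies $\theta^\circ=\theta_j^\circ$ for some $j$.

For a cube $\Lambda\subset\mathbb Z^d$, measure the leakage from outside pulses by
$$v_i=\int_{\Theta\setminus\Theta_\Lambda}h_\theta(i)^2\,d\nu,\qquad \beta(\Lambda,\sigma)=\frac1{2|\Lambda|}\sum_{i\in\Lambda}\log\Big(1+\frac{v_i}{\sigma^2}\Big).$$

**(A4) Record length.** There are cubes $\Lambda_\sigma$ of side $\ell_\sigma\to\infty$ with $\beta(\Lambda_\sigma,\sigma)\to0$ as $\sigma\to0$. The record $O=O_\sigma$ contains $\{-2\ell_\sigma,\dots,2\ell_\sigma\}^d$.

Such cubes always exist, because $\sum_{i\in\Lambda}v_i=o(|\Lambda|)$. If $|h(t;\xi)|\le Ce^{-c|t|}$, then $\beta\le C\ell_\sigma^{-1}\log^2(1/\sigma)$ for small $\sigma$. In that case any $\ell_\sigma\gg\log^2(1/\sigma)$ suffices.

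## IV. LOW-NOISE BEHAVIOR OF THE POSTERIOR

### A. Information Left by the Other Pulses

Let $\Pi_D$ be the orthogonal projector onto the complement of the closed span of the spaces $T_x$, $x\in X\setminus X_D$. Put
$$V_D=[V_{x_1}\cdots V_{x_k}],\qquad \Gamma_D=V_D^*\Pi_DV_D,\qquad W_D=\sum_iN_i\,V_D^*\Pi_De_i .$$
The matrix $\sigma^{-2}\Gamma_D$ is the Fisher information about $\mathbf x$ in the infinite record when all other pulses are nuisance parameters. Given $X$, we have $W_D\sim\mathcal N(0,\Gamma_D)$.

### B. Main Result

**Theorem 1.** *Consider model (1) under (A1) and (A2), and fix a finite $D\subset\mathbb Z^d$.*

1) *Suppose that $\lambda p<B$ and that (A3) and (A4) hold. Then $\Gamma_D$ is almost surely positive definite, and*
$$\lim_{\sigma\to0}\mathbb E\Big\|\Pr(X_D\in\cdot\mid Y_{O_\sigma})-\delta_k\otimes\mathcal N\big(\mathbf x+\sigma\Gamma_D^{-1}W_D,\ \sigma^2\Gamma_D^{-1}\big)\Big\|_{TV}=0 .$$
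*When $k=0$, the second law is the point mass at the empty configuration.*

2) *Suppose that $\lambda p\ge B$. Fix $n$ and $K$. For each $\sigma$, let $\widehat X_\sigma$ be any list of at most $n$ points computed from any finite record. Then*
$$\lim_{\sigma\to0}\mathbb E\,\#\{x\in X_D:\operatorname{dist}(x,\widehat X_\sigma)\le K\sigma\}=0 .$$

*Proof:* See Appendix B.

Part 1 has the following immediate consequence.

**Corollary 1.** *Under the assumptions of part 1, let $\hat k$ be the posterior mode of $k$, and let $\hat{\mathbf x}$ be the coordinatewise posterior median given $\hat k$. Then $\Pr(\hat k=k)\to1$ and $(\hat{\mathbf x}-\mathbf x)/\sigma\to\Gamma_D^{-1}W_D$ in probability. Given $X$, this limit is centered Gaussian with the Cramér–Rao covariance $\Gamma_D^{-1}$.*

*Remark 1:* Below the critical rate, pile-up multiplies the error by a finite random factor, which may be large. The theorem gives no speed for the convergence in total variation. It concerns independent marks, and so does not cover the $g$-prior on amplitudes used in [1].

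## V. APPLICATION TO RADIATION MEASUREMENTS AND IMAGING

The detector response of [1] is $a\,E*\mathbf 1_{[0,\tau]}$, where $E(t)=\kappa^{-1}e^{-t/\kappa}\mathbf 1_{t>0}$. If it is sampled directly, a current that starts and stops between two sampling instants affects the data through one number only. Its three parameters then cannot be recovered at any rate. We therefore place a filter $G$ before the sampler, of one of two types.

- $G$ is a Gaussian of any width. Then $B=1$.
- $G$ is real and nonzero, with a bounded Fourier transform supported in $\mathbb T$. Then $B=|\{\widehat G\ne0\}|$.

**Corollary 2.** *For either type of filter, and for amplitudes in a bounded interval of positive numbers, the following families satisfy (A1)–(A3). Theorem 1 applies with the stated critical rates.*

| Family | Pulse $h$ | Critical $\lambda$ |
|---|---|---|
| Identical sources | $G$ | $B/d$ |
| Random amplitudes | $aG$ | $B/(d+1)$ |
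| Neutron pulses, $d=1$, $0<\tau<\tau_{\max}$ | $a\,G*E*\mathbf 1_{[0,\tau]}$ | $B/3$ |

*Proof:* Write $h_\theta=\mathcal Sm_\theta$, where $m_\theta$ is $\delta_t$, $a\delta_t$ or $a\mathbf 1_{[t,t+\tau]}$. The map $\mathcal S$ convolves with $G$, or with $G*E$ in the third case, and then samples.

For a band-limited filter, the transform of $\mathcal Sm$ is $\widehat G\,\widehat m$, multiplied in the third case by the nonvanishing function $\widehat E$. For a compactly supported distribution $m$, $\widehat m$ is entire. This gives (A1), the spectral part of (A2), and injectivity of $\mathcal S$ on such distributions.

For a Gaussian of variance $w^2$, (A1) follows from $|G(x+\mathrm iy)|=G(x)e^{|y|^2/2w^2}$. Each $\mathcal Sm$ decays exponentially, so its transform is analytic, and the spectral part of (A2) holds with $\Omega=\mathbb T$. If the samples of $G*m$ vanish, then $e^{-|t|^2/2w^2}m$ annihilates all polynomials in $e^{t_1/w^2},\dots,e^{t_d/w^2}$. These are dense among smooth functions on compact sets, so $m=0$. In the third case, the operation $y_i\mapsto y_i-e^{-1/\kappa}y_{i-1}$ replaces $E$ by the compactly supported $E\mathbf 1_{[0,1)}$, and injectivity follows again.

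The spaces $T_\theta$ are the images under $\mathcal S$ of
$$\operatorname{span}\{\partial_j\delta_t\},\qquad \operatorname{span}\{\delta_t,\partial_j\delta_t\},\qquad \operatorname{span}\{\delta_t,\delta_{t+\tau},\mathbf 1_{[t,t+\tau]}\}.$$
They have dimension $p$. In the first two cases, (A3) follows by comparing supports. In the third, the inclusion in (A3) gives $\mathbf 1_{[t,t+\tau]}=\sum_jc_j\mathbf 1_{[t_j,t_j+\tau_j]}$ almost everywhere. When the $2k$ endpoints are distinct, counting jumps shows that exactly one $c_j$ is nonzero. ∎

At the 10 MHz sampling frequency of [1], Gaussian shaping gives a critical rate of $10^7/3$ events per second. For a circular lens with cutoff frequency $f_c$, Nyquist sampling and additive Gaussian noise, the critical density of sources of unknown brightness is $\pi f_c^2/3$.

## VI. CONCLUSIONS

Under (A1)–(A4), Bayesian deconvolution is asymptotically efficient at every count rate below $B/p$, and accuracy of order $\sigma$ is impossible from $B/p$ onward. It remains open how fast the Gaussian limit is reached and how the noise amplification grows as $\lambda\uparrow B/p$.

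## APPENDIX A
## NOTATION

- $e_i$: standard basis of $\ell^2$. $N(g)=\sum_ig_iN_i$, where $g\in\ell^2$ may depend on $X$.
- $\|\cdot\|_2$: norm in $L^2$ of the probability space.
- $X+\theta$, $X-x$: the configuration with one point added or removed. $D_\theta F=F(X+\theta)-F(X)$.
- $T(X)$: closed span of the $T_x$, $x\in X$. $\Pi=\Pi(X)$: projector onto $T(X)^\perp$.
- $\Gamma(X,\theta)=V_\theta^*\Pi(X)V_\theta$, with smallest eigenvalue $\gamma=\gamma(X,\theta)$.
- $\Theta_0=[0,1)^d\times\Xi$. For $1/\varepsilon\in\mathbb N$, each integer translate of $\Theta_0$ is divided into $\varepsilon^{-p}$ congruent cells by dividing every side equally. $X^\varepsilon$ is the family of cell counts, and $X_\Lambda^\varepsilon$ is its part in $\Theta_\Lambda$.
- $I(\cdot\,;\cdot)$, $\mathsf H(\cdot)$: mutual information and entropy.
- $C,c$: positive constants depending only on the model.

## APPENDIX B
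## PROOF OF THEOREM 1

We use four known results.

**(F1) Poisson calculus [14].** The Mecke formula states that $\mathbb E\sum_{x\in X}f(X-x,x)=\mathbb E\int f(X,\theta)\,d\nu$, and similarly for tuples of distinct points. The Poincaré inequality states that $\operatorname{Var}F\le\mathbb E\int(D_\theta F)^2d\nu$.

**(F2) Domination [9].** Let a point process have a positive density $f$ with respect to a Poisson process of finite intensity $\nu'$. If $f(X+\theta)\le af(X)$ always, it is stochastically dominated by the Poisson process of intensity $a\nu'$.

**(F3) Information and estimation error [11].** For a square-integrable random vector $S$ independent of $N$,
$$I(S;S+\sigma N)=\int_\sigma^\infty\sum_i\mathbb E\operatorname{Var}(N_i\mid S+uN)\,\frac{du}u .$$
The sum, multiplied by $u^2$, is nondecreasing in $u$.

**(F4) Weak Harnack inequality.** Let $J$ be a compact interval in a bounded planar domain. Every nonnegative superharmonic function $v$ on the domain satisfies $\int_Jv\le C\inf_Jv$, with $C$ depending only on $J$ and the domain. This follows from the Riesz decomposition and Harnack's inequality [19], since the logarithmic singularity of the Green function is uniformly integrable on $J$.

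Lemmas 1–4 compute the fraction of the sample space filled by $T(X)$. Lemma 5 controls ill-conditioning. Proposition 1 identifies the score of the data, Proposition 2 proves noiseless uniqueness, and Proposition 3 proves contraction at rate $\sigma$.

By (A1), Cauchy's estimates and Parseval's identity, $\theta\mapsto h_\theta$ is analytic and, for $|\alpha|\le2$,
$$\|\partial^\alpha h_\theta\|\le C,\qquad\int\langle g,\partial^\alpha h_\theta\rangle^2d\nu\le C\|g\|^2. \tag{2}$$
The sequence $j\mapsto\int_{\Theta_0}|\partial^\alpha h_\theta(j)|^2d\nu$ is summable. Hence, along growing cubes,
$$\int_{\Theta_\Lambda}\|\mathbf 1_{\Lambda^c}\partial^\alpha h_\theta\|^2d\nu+\int_{\Theta\setminus\Theta_\Lambda}\|\mathbf 1_\Lambda\partial^\alpha h_\theta\|^2d\nu=o(|\Lambda|). \tag{3}$$

The operator $\mathbb E\Pi$ commutes with shifts. It is therefore a Fourier multiplier $w(\omega)\in[0,1]$, equal to 1 outside $\Omega$. Define
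$$\Delta=\mathbb E\|(I-\Pi)e_0\|^2=B-\int_\Omega w .$$

### A. Linear Estimates

**Lemma 1.** *If $\Delta<B$, then almost surely:*

a) *$\gamma(X,\theta)>0$ for almost every $\theta$;*

b) *the space $T_\infty=\bigcap_{F\text{ finite}}T(X\setminus F)$ contains no nonzero vector of the algebraic span of the $T_\theta$.*

*Proof:* Let $v$ be a deterministic vector of that span which lies in $T(X)$ almost surely. Then $\int w|\hat v|^2=\mathbb E\|\Pi v\|^2=0$. Since $w>0$ on a subset of $\Omega$ of positive measure, (A2) gives $v=0$. By Kolmogorov's zero–one law, the projector onto $T_\infty$ is deterministic. This proves b).

Let $r(X)=\max_\theta\operatorname{rank}\Gamma(X,\theta)$. By analyticity the maximum is attained for almost every $\theta$. By ergodicity $r(X)$ equals a constant $r$ almost surely. By the Mecke formula, $r(X+\theta')=r$ for almost every $(X,\theta')$.

Now $\ker\Gamma(X,\theta)\subset\ker\Gamma(X+\theta',\theta)$, and the two dimensions agree almost everywhere. Thus, for almost every $\theta$, the projector onto this kernel has vanishing differences $D_{\theta'}$. By the Poincaré inequality it is deterministic. If $u$ lies in the kernel, the first paragraph gives $V_\theta u=0$, so $u=0$. ∎

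Fix a cube $\Lambda$, a cell size $\varepsilon$ and $0<s<1/4$. Choose a smooth $\chi:\Theta\to[0,1]$, compactly supported in the interiors of the cells of $\Theta_\Lambda$, with $|\nabla\chi|\le C/(s\varepsilon)$. We require $\chi=1$ on each such cell shrunk by the factor $1-s$ about its center. Put
$$A=A(X)=\Big(I+s^{-2}\sum_{x\in X}\chi(x)^2V_xV_x^*\Big)^{-1}.$$
Then $A\Pi=\Pi$ and $\Pi\preceq A\preceq I$.

**Lemma 2.** *For every $g\in\ell^2$, uniformly in $\Lambda$,*
$$\big\|\mathbb E[N((I-A)g)\mid Y,X^\varepsilon]\big\|_2\le C\sigma\varepsilon^{-1}s^{-9}\|g\| .$$

*Proof:* Write $V=V_\theta$ and $\chi=\chi(\theta)$. The matrix inversion lemma gives
$$D_\theta A=-\chi^2AV(s^2I+\chi^2V^*AV)^{-1}V^*A. \tag{4}$$
Since $I-A=s^{-2}\sum_x\chi(x)^2V_xV_x^*A$, it follows that
$$(I-A)g=\sum_{x\in X}V_x\,b(X-x,x),\qquad b(X,\theta)=\chi^2(s^2I+\chi^2V^*AV)^{-1}V^*Ag. \tag{5}$$
Set $u(X,\theta)=\mu^{-1}\operatorname{div}_\theta(\mu b)$. Then $\int u\,d\nu=0$ for every $X$.

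Let $f$ be a bounded function of finitely many samples and cell counts, smooth in the samples with bounded gradient. Adding $\theta$ to $X$ adds $h_\theta$ to $Y$, and the counts of $X+\theta$ are constant while $\theta$ stays in a cell. Gaussian integration by parts, the Mecke formula and integration by parts in $\theta$ give
$$\mathbb E[f\,N((I-A)g)]=\sigma\,\mathbb E\int b\cdot\nabla_\theta[f(X+\theta)]\,d\nu=-\sigma\,\mathbb E\Big[f\sum_xu(X-x,x)\Big].$$
Such $f$ are dense, so it suffices to bound the last sum in $L^2$.

By the Mecke formula for pairs and $\int u\,d\nu=0$, its second moment is
$$\mathbb E\int u^2d\nu+\mathbb E\iint D_{\theta'}u(\theta)\,D_\theta u(\theta')\,d\nu\,d\nu\le\mathbb E\int u^2d\nu+\mathbb E\iint(D_{\theta'}u(\theta))^2d\nu\,d\nu .$$
Let $\mathbf V_\theta$ have as columns all first and second derivatives of $h_\theta$. Differentiating (5) shows that
$$u=\big\langle L_\theta(\mathbf V_\theta^*A\mathbf V_\theta),\ \mathbf V_\theta^*Ag\big\rangle .$$
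Here $L_\theta$ and its gradient are at most $C\varepsilon^{-1}s^{-7}$ on bounded sets of positive semidefinite matrices. Indeed, each term contains at most three inverses, each of norm at most $s^{-2}$, and at most one factor $\nabla\chi$. By (4),
$$|D_{\theta'}u(\theta)|\le C\varepsilon^{-1}s^{-9}\,\|\mathbf V_\theta^*AV_{\theta'}\|\,\big(|\mathbf V_\theta^*Ag|+|V_{\theta'}^*Ag|\big).$$
Applying (2) in each variable bounds the second moment by $C\varepsilon^{-2}s^{-18}\|g\|^2$. ∎

Define
$$\mathcal E(\sigma)=\mathbb E\operatorname{Var}(N_0\mid Y),\qquad\mathcal E^\varepsilon(\sigma)=\mathbb E\operatorname{Var}(N_0\mid Y,X^\varepsilon)\le\mathcal E(\sigma),$$
and, with a sufficiently large constant $C$,
$$\psi(v)=Cv^{1/10}+p\,\mathbb E\int_{\Theta_0}\frac{v^{1/5}}{v^{1/5}+\gamma}\,d\nu .$$

**Lemma 3.**

a) *$\mathcal E^\varepsilon(\sigma)\ge\lambda p-\psi(\sigma/\varepsilon)$ and $\Delta\ge\lambda p-\psi(0+)$.*

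b) *Let $\mathcal G_\sigma$ be any sub-$\sigma$-field of the one generated by $(Y,X^1)$. As $\sigma\to0$, $\mathbb E[N((I-\Pi)g)\mid\mathcal G_\sigma]\to0$ in $L^2$ for each $g\in\ell^2$, and*
$$\mathbb E\operatorname{Var}(N_i\mid\mathcal G_\sigma)=\Delta+\big\|\mathbb E[N_i\mid\mathcal G_\sigma]-N(\Pi e_i)\big\|_2^2+o(1). \tag{6}$$

*Proof:* a) Put $\zeta_i=N((I-A)e_i)$ and $a_i=\mathbb E\langle e_i,(I-A)e_i\rangle$. Then $\mathbb EN_i\zeta_i=a_i$ and $\mathbb E\zeta_i^2\le a_i\le\Delta$. Expanding $\mathbb E(N_i-\mathbb E[N_i\mid Y,X^\varepsilon]-\zeta_i)^2\ge0$ and using Lemma 2, we get
$$\mathcal E^\varepsilon(\sigma)\ge a_i-C\sigma\varepsilon^{-1}s^{-9}.$$

By (5), $\operatorname{tr}(I-A)=\sum_x\operatorname{tr}[J_x(s^2I+J_x)^{-1}]$, where
$$J_x=\chi(x)^2V_x^*A(X-x)V_x\succeq\chi(x)^2\,\Gamma(X-x,x).$$
Also $\sum_{i\notin\Lambda}a_i=o(|\Lambda|)$, by (3) and $I-A\preceq s^{-2}\sum_{x\in X_\Lambda}V_xV_x^*$. The Mecke formula therefore gives
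$$\liminf_{|\Lambda|\to\infty}\frac1{|\Lambda|}\sum_{i\in\Lambda}a_i\ge\lambda p-Cs-p\,\mathbb E\int_{\Theta_0}\frac{s^2}{s^2+\gamma}\,d\nu .$$
For the first claim take $s=(\sigma/\varepsilon)^{1/10}$; if this is at least $1/4$, the claim is trivial. For the second let $s\to0$.

b) Take $\varepsilon=1$, and let $\Lambda\uparrow\mathbb Z^d$ and $s\to0$. For each $x\in X$ we eventually have $V_x^*AV_x\preceq s^2I$. Hence $Ag\to\Pi g$ almost surely and in mean square, and Lemma 2 gives the first claim. Consequently $\mathbb E[N_i\mid\mathcal G_\sigma]=\mathbb E[N(\Pi e_i)\mid\mathcal G_\sigma]+o(1)$ in $L^2$. Since $\|N(\Pi e_i)\|_2^2=1-\Delta$, Pythagoras' theorem gives (6). ∎

For a cube $\Lambda$, put
$$I_\Lambda=\frac{I(X;Y_\Lambda)}{|\Lambda|},\qquad I^\varepsilon_\Lambda=\frac{I(X;Y_\Lambda\mid X_\Lambda^\varepsilon)}{|\Lambda|},\qquad\mathcal E_\Lambda=\frac1{|\Lambda|}\sum_{i\in\Lambda}\mathbb E\operatorname{Var}(N_i\mid Y_\Lambda).$$
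By (F3), $I_\Lambda(\sigma)=\int_\sigma^\infty\mathcal E_\Lambda(u)\,du/u$. We have $\mathcal E\le\mathcal E_\Lambda\le\min(1,Cu^{-2})$. By stationarity and martingale convergence, $\mathcal E_\Lambda\to\mathcal E$ as the cube grows.

**Lemma 4.**

a) *For $\sigma<1$, $\int_\sigma^1\mathcal E(u)\,du/u\le\lambda p\log(1/\sigma)+C$.*

b) *If the cube $\Lambda'$ is tiled by translates of $\Lambda$, then, with $\beta=\beta(\Lambda,\sigma)$,*
$$I_\Lambda-\beta\le I_{\Lambda'}\le I_\Lambda,\qquad I_\Lambda^\varepsilon-\beta\le I^\varepsilon_{\Lambda'} .$$

*Proof:* a) We have $I_\Lambda\le\mathsf H(X^\varepsilon_\Lambda)/|\Lambda|+I^\varepsilon_\Lambda$. The first term is at most $\lambda p\log(1/\varepsilon)+C$. Given the counts, the points are independent within their cells. By the Gaussian capacity bound, (2) and (3),
$$I_\Lambda^\varepsilon\le\frac1{2\sigma^2|\Lambda|}\sum_{i\in\Lambda}\mathbb E\operatorname{Var}(\Phi_i\mid X^\varepsilon_\Lambda)\le\frac{C\varepsilon^2+o(1)}{\sigma^2}.$$
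Take $\varepsilon=1/\lceil1/\sigma\rceil$ and let the cube grow.

b) The upper bound holds because the noise is independent between tiles. The restrictions of $X$ to the tiles are also independent, and remain so given the counts. Superadditivity of information for independent inputs gives
$$I_{\Lambda'}\ge\frac{I(X_\Lambda;Y_\Lambda)}{|\Lambda|},\qquad I^\varepsilon_{\Lambda'}\ge\frac{I(X_\Lambda;Y_\Lambda\mid X_\Lambda^\varepsilon)}{|\Lambda|}.$$
The right sides differ from $I_\Lambda$ and $I_\Lambda^\varepsilon$ by $I(X;Y_\Lambda\mid X_\Lambda)/|\Lambda|$. The Gaussian capacity bound shows that this is at most $\beta$. ∎

**Corollary 3.** *$\Delta=\min(\lambda p,B)$.*

*Proof:* By (6), $\liminf_{\sigma\to0}\mathcal E(\sigma)\ge\Delta$, so Lemma 4a gives $\Delta\le\lambda p$. Also $\Delta\le B$. If $\Delta<B$, Lemma 1 gives $\psi(0+)=0$, and Lemma 3a gives $\Delta\ge\lambda p$. ∎

### B. Summability Over the Noise Scales

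In Sections B–D of this appendix we assume $\lambda p<B$, (A3) and (A4). The strict inequality allows us to apply each result at a slightly larger intensity as well.

**Lemma 5.** *$\mathbb E\int_{\Theta_0}\log(1+1/\gamma)\,d\nu<\infty$. Consequently $\int_0^1\psi(v)\,dv/v<\infty$.*

*Proof:* For $r\in\mathbb N$, let $Q_r=[0,r]^d\times\Xi$ and $Z_r(X)=\int_{Q_r}\gamma(X,\theta)\,d\nu$. Adding a point to $X$ subtracts from $\Pi$ a projector $\Pi'$ of rank at most $p$. By (2),
$$0\le-D_{\theta'}Z_r\le\int\operatorname{tr}(V_\theta^*\Pi'V_\theta)\,d\nu\le C_0 .$$
Choose $a>0$ with $\lambda e^{aC_0}p<B$, and let $X^+$ be Poisson with intensity $e^{aC_0}\nu$. By Lemma 1 and stationarity, $\mathbb EZ_r(X^+)=2cr^d$ with $c>0$.

Restrict both processes to a large cube, and let $\mathbb Q$ be the law of $X$ tilted by $e^{-aZ_r}$. By (F2), $\mathbb Q$ is dominated by the law of $X^+$. Since $Z_r$ is decreasing, Jensen's inequality gives
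$$\mathbb Ee^{-aZ_r}=\big(\mathbb E_{\mathbb Q}e^{aZ_r}\big)^{-1}\le e^{-a\mathbb E_{\mathbb Q}Z_r}\le e^{-2acr^d}.$$
Monotone convergence removes the restriction. Thus the first integer $R$ with $Z_R>cR^d$ satisfies $\Pr(R>r)\le e^{-acr^d}$. Moreover, some $\theta_0\in Q_R$ has $\gamma(X,\theta_0)\ge c/\lambda$.

By (A1), $F(z,\zeta)=\det\Gamma(X,(Rz,\zeta))$ extends holomorphically to a fixed product of planar domains containing $[0,1]^d\times\overline\Xi$. There $|F|\le e^{CR^\varrho}$. The function $CR^\varrho-\log|F|$ is nonnegative and superharmonic in each variable, or identically infinite on a coordinate slice. At the point corresponding to $\theta_0$ it is at most $C'R^\varrho$. Applying (F4) to one coordinate after another gives
$$\int_{Q_R}\log^+\frac1{\det\Gamma}\,d\nu\le CR^{d+\varrho}.$$
Now $\Theta_0\subset Q_R$, $\gamma\ge c\det\Gamma$, and $R$ has all moments. This proves the first claim. The second follows from $\int_0^1\frac{v^{1/5}}{v^{1/5}+\gamma}\frac{dv}v=5\log(1+1/\gamma)$. ∎

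**Proposition 1.** *We have*
$$\int_0^1|\mathcal E(u)-\lambda p|\,\frac{du}u<\infty. \tag{7}$$
*If $\mathcal G_\sigma$ lies between the $\sigma$-fields generated by $Y_{O_\sigma}$ and by $(Y,X^1)$, then for every $g\in\ell^2$,*
$$\mathbb E[N(g)\mid\mathcal G_\sigma]\to N(\Pi g)\quad\text{in }L^2. \tag{8}$$

*Proof:* The negative part of $\mathcal E-\lambda p$ is at most $\psi$, which is integrable against $du/u$. Lemma 4a then bounds the integral of the positive part. This proves (7).

Let $\Lambda=\Lambda_\sigma$. Letting $\Lambda'$ grow in Lemma 4b gives $\int_\sigma^\infty(\mathcal E_\Lambda-\mathcal E)\,du/u\le\beta\to0$, with a nonnegative integrand. For fixed $a>1$, the monotonicity in (F3) and (7) give
$$a^{-2}\mathcal E_\Lambda(\sigma)\log a\le\int_\sigma^{a\sigma}\mathcal E_\Lambda\,\frac{du}u\le\lambda p\log a+o(1).$$
Letting $a\downarrow1$ yields $\limsup\mathcal E_\Lambda(\sigma)\le\lambda p=\Delta$.

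For fixed $i$ and small $\sigma$, $O_\sigma$ contains every translate of $\Lambda$ through $i$. Hence $\mathbb E\operatorname{Var}(N_i\mid\mathcal G_\sigma)\le\mathcal E_\Lambda(\sigma)$, and (6) gives (8) for $g=e_i$. Both sides of (8) are linear contractions in $g$, so the general case follows. ∎

### C. Identification Without Noise

**Lemma 6.** *Let $(\varphi_j)$ be countably many real-analytic functions on a connected analytic manifold. As $\theta$ varies, only countably many sets $\{j:\varphi_j(\theta)\ne0\}$ occur.*

*Proof:* We use induction on the dimension, the case of dimension zero being trivial. Discard the functions that vanish identically. All points where none of the others vanishes give the same set. At any remaining point, some derivative of some $\varphi_j$, possibly of order zero, vanishes and has a nonzero gradient. These points are therefore covered by countably many connected analytic hypersurfaces, to which the induction hypothesis applies. ∎

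**Proposition 2.** *$X$ is almost surely a measurable function of $\Phi$.*

*Proof:* *Step 1: the tangent space.* By (8), $N(\Pi e_i)$ is an $L^2$ limit of functions of $(\Phi,N)$, and is therefore such a function. Multiplying by $N_j$ and integrating out $N$ shows that $\langle\Pi e_i,e_j\rangle$ is a function of $\Phi$. So $T(X)$ is a function of $\Phi$.

*Step 2: the pulses tangent to it.* We show that, almost surely, every $\theta$ with $T_\theta\subset T(X)$ has $\theta^\circ=x^\circ$ for some $x\in X$.

Realize $X$ as an independent thinning of a Poisson process $X^+$ of rate $\lambda^+\in(\lambda,B/p)$. By Lemma 1a and the Mecke formula, the maps
$$G_x=\Gamma(X^+-x,x)^{-1}V_x^*\,\Pi(X^+-x),\qquad x\in X^+,$$
are well defined. They satisfy $G_xV_x=I$ and vanish on $T(X^+-x)$. By linearity and continuity, for $v\in T(X^+)$ and finite $F\subset X^+$,
$$v-\sum_{x\in F}V_xG_xv\in T(X^+\setminus F). \tag{9}$$

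Let $S(\theta)=\{x\in X^+:G_xV_\theta\ne0\}$. By Lemma 6, these sets form a countable family determined by $X^+$. A given infinite set survives the thinning with probability zero. Hence, almost surely, no infinite $S(\theta)$ is contained in $X$. The exceptional event is a projection of a Borel set, so it is universally measurable and Fubini's theorem applies.

Now suppose $T_\theta\subset T(X)$. Then $S(\theta)\subset X$, so $S(\theta)$ is finite. For $v\in T_\theta$, (9) places $v-\sum_{x\in S(\theta)}V_xG_xv$ in the space $T_\infty$ of $X^+$. By Lemma 1b this vector is zero. Thus $T_\theta$ lies in a finite sum of spaces $T_x$, $x\in X$. By the Mecke formula, (A3) applies to every finite subset of $X$, which proves the claim.

Take two conditionally independent copies of $X$ given $\Phi$. By Steps 1 and 2 they have the same set $X^\circ=\{x^\circ:x\in X\}$. So $X^\circ$ is a function of $\Phi$.

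*Step 3: the amplitudes, if present.* Given $X^\circ$, the variables $c_x=a_x-\mathbb E[a_x\mid X^\circ]$ are independent, centered and bounded. Let $U$ have columns $u_{x^\circ}$, $x\in X_\Lambda$. By (3), the known vector $z=\mathbf 1_\Lambda(\Phi-\mathbb E[\Phi\mid X^\circ])$ satisfies $\mathbb E\|z-Uc\|^2=o(|\Lambda|)$. For fixed $s>0$, the estimate $\hat c=(s^2I+U^*U)^{-1}U^*z$ therefore obeys
$$\mathbb E|\hat c-c|^2\le C\,\mathbb E\operatorname{tr}\big[s^2(s^2I+U^*U)^{-1}\big]+o(|\Lambda|).$$
The squared distance from column $x$ of $U$ to the span of the others is at least $\gamma(X-x,x)$. So the corresponding diagonal entry in the trace is at most $s^2/(s^2+\gamma(X-x,x))$. Dividing by $|\Lambda|$ and using stationarity, we obtain
$$\mathbb E\sum_{x\in X\cap\Theta_0}\operatorname{Var}(a_x\mid\Phi)\le C\,\mathbb E\int_{\Theta_0}\frac{s^2}{s^2+\gamma}\,d\nu .$$
The right side tends to zero as $s\to0$. ∎

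### D. Contraction at Rate $\sigma$

**Proposition 3.** *Let $X'$ be drawn from the posterior given $Y_{O_\sigma}$, conditionally independently of $X$. With $\varepsilon=1/\lfloor1/(K\sigma)\rfloor$,*
$$\lim_{K\to\infty}\limsup_{\sigma\to0}\Pr\big((X')_D^\varepsilon\ne X^\varepsilon_D\big)=0 .$$

*Proof:* *Step 1: entropy per sample.* Let $\Lambda=\Lambda_\sigma$, and define
$$\mathcal H_\Lambda(\sigma)=\frac{\mathsf H(X_\Lambda^\varepsilon\mid Y_\Lambda)}{|\Lambda|}=\mathsf H(X^\varepsilon_{\{0\}})-I_\Lambda(\sigma)+I^\varepsilon_\Lambda(\sigma).$$
Keep $\varepsilon$ fixed, take $\sigma'<\sigma$, and let $\Lambda'$ be tiled by translates of $\Lambda$. Lemma 4b and (F3), applied with and without conditioning on the counts, give
$$\mathcal H_\Lambda(\sigma)\le\beta+\mathcal H_{\Lambda'}(\sigma')+\int_{\sigma'}^\sigma(\mathcal E_{\Lambda'}-\mathcal E^\varepsilon)\,\frac{du}u .$$

Let $\Lambda'$ grow. For any finite $F\subset\mathbb Z^d$, subadditivity of entropy bounds $\limsup\mathcal H_{\Lambda'}(\sigma')$ by $\mathsf H(X^\varepsilon_{\{0\}}\mid\Phi_F+\sigma'N_F)$. By lower semicontinuity of mutual information, the upper limit of this bound as $\sigma'\to0$ is at most $\mathsf H(X^\varepsilon_{\{0\}}\mid\Phi_F)$. This tends to zero as $F\uparrow\mathbb Z^d$, by Proposition 2 and $\mathsf H(X^\varepsilon_{\{0\}})<\infty$. With Lemma 3a and $\sigma/\varepsilon\le1/K$, we obtain
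$$\mathcal H_\Lambda(\sigma)\le\beta+\int_0^\sigma|\mathcal E-\lambda p|\,\frac{du}u+\int_0^{1/K}\psi(v)\,\frac{dv}v . \tag{10}$$
By (A4), (7) and Lemma 5, this vanishes as $\sigma\to0$ and then $K\to\infty$.

Small entropy per sample would still allow a few competing configurations that differ everywhere. The next step rules them out.

*Step 2: individual cells.* Let $Z$ be an independent Poisson process of intensity $\eta\nu$, with $(1+\eta)\lambda p<B$. A superscript $+$ refers to the model with $X^+=X+Z$. Its leakage is at most $(1+\eta)\beta$, so Step 1 applies to it. For a cell $c\subset\Theta_\Lambda$, put
$$\nu_c=\nu(c),\qquad M_c=X(c),\qquad m_c=\mathbb E[M_c\mid Y_\Lambda].$$
We bound $I(Z^\varepsilon_\Lambda;Y^+_\Lambda)$ from both sides.

The entropy of a Poisson variable $M$ of mean $m$ has derivative $-\log m+\mathbb E\log(M+1)\ge-\log m$. Therefore
$$I(Z_\Lambda^\varepsilon;Y^+_\Lambda)\ge I\big(Z_\Lambda^\varepsilon;(X^+)^\varepsilon_\Lambda\big)-|\Lambda|\mathcal H^+_\Lambda\ge-\eta\sum_c\nu_c\log\big((1+\eta)\nu_c\big)-|\Lambda|\mathcal H_\Lambda^+ . \tag{11}$$

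For the upper bound, split $Z_\Lambda$ into $n$ independent and identically distributed Poisson processes $Z_1,\dots,Z_n$. Apply the chain rule, and in the $j$th term condition on all of $Z$ except $Z_j$. By independence this can only increase the term. Hence
$$I(Z_\Lambda^\varepsilon;Y_\Lambda^+)\le n\,I\Big(Z_1^\varepsilon;\ Y_\Lambda+\sum_{z\in Z_1}\mathbf 1_\Lambda h_z\Big).$$
The information on the right is at most the mean relative entropy of the conditional output law with respect to the law of $Y_\Lambda$. There are three contributions.

- If $Z_1$ is empty, the relative entropy is zero.
- If $Z_1$ consists of one point in $c$, the Mecke formula shows that the output density is $m_c/\nu_c$. This case has probability at most $\eta\nu_c/n$.
- If $Z_1$ has $j\ge2$ points, convexity bounds the relative entropy by $Cj^2/\sigma^2$. These cases contribute $O(n^{-2})$ in total.

Letting $n\to\infty$ gives
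$$I(Z_\Lambda^\varepsilon;Y^+_\Lambda)\le\eta\sum_c\mathbb E\big[m_c\log(m_c/\nu_c)\big]. \tag{12}$$

Since $\mathbb Em_c=\nu_c$, (11) and (12) imply
$$-\frac1{|\Lambda|}\sum_c\mathbb E[m_c\log m_c]\le\lambda\eta+\frac{\mathcal H_\Lambda^+}\eta .$$
Using $m\log m\le m^2-m$ and $\mathbb EM_c^2=\nu_c+\nu_c^2$, we get
$$\frac1{|\Lambda|}\sum_c\mathbb E\operatorname{Var}(M_c\mid Y_\Lambda)\le C\varepsilon^p+\lambda\eta+\frac{\mathcal H^+_\Lambda}\eta .$$

For small $\sigma$, $O_\sigma$ contains every translate of $\Lambda$ that meets $D$. Counts are integers, so stationarity gives
$$\Pr\big((X')_D^\varepsilon\ne X_D^\varepsilon\big)\le2\sum_{c\subset\Theta_D}\mathbb E\operatorname{Var}(M_c\mid Y_{O_\sigma})\le2|D|\Big(C\varepsilon^p+\lambda\eta+\frac{\mathcal H_\Lambda^+}\eta\Big).$$
Let $\sigma\to0$, then $K\to\infty$, and finally $\eta\to0$. ∎

### E. Proof of Theorem 1

*Part 1.* If $\Pi_DV_Du=0$, then $V_xu_x\in T(X-x)$ for each $x\in X_D$. Lemma 1a and the Mecke formula give $u=0$. So $\Gamma_D$ is positive definite.

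Let $\widetilde Y$ be the restriction of $Y-\sum_{x\in X_D}h_x$ to $O_\sigma$, and let $f_\sigma$ be its density. Below, shifts of $\widetilde Y$ are also restricted to $O_\sigma$. The triple $(\widetilde Y,\Pi_D,N)$ is independent of $X_D$, and it has the law of $(Y_{O_\sigma},\Pi,N)$ given $X_D=\varnothing$. That event has positive probability and is determined by $X^1$. Apply (8) to the $\sigma$-field generated by this event and $Y_{O_\sigma}$. It gives
$$R_g(\widetilde Y):=\mathbb E[N(g)\mid\widetilde Y]\to N(\Pi_Dg)\quad\text{in }L^2 .$$

Since $R_g=-\sigma\langle g,\nabla\log f_\sigma\rangle$, the ratio $\mathcal L_\sigma(g)=f_\sigma(\widetilde Y-\sigma g)/f_\sigma(\widetilde Y)$ satisfies
$$\log\mathcal L_\sigma(g)=\int_0^1R_g(\widetilde Y-\sigma tg)\,dt .$$
Replacing $N$ by $N-tg$ changes its law by a density whose $L^2$ norm is at most $e^{\|g\|^2/2}$. By the Cauchy–Schwarz inequality, the integrand converges in $L^1$ to $N(\Pi_Dg)-t\|\Pi_Dg\|^2$, uniformly in $t$. Therefore
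$$\mathcal L_\sigma(g)\to\exp\big(N(\Pi_Dg)-\tfrac12\|\Pi_Dg\|^2\big) \tag{13}$$
in probability. Both sides have mean one, so the convergence holds in $L^1$. Also $\mathbb E|\mathcal L_\sigma(g)-\mathcal L_\sigma(g')|\le\|g-g'\|$, by the total variation bound for Gaussian shifts. Hence (13) remains true with $g_\sigma\to g$ on the left.

Now condition on $X_D=(k,\mathbf x)$. Near $\mathbf x$, the posterior density of the $k$-pulse configuration $\mathbf x+\sigma u$ is proportional to
$$(1+o(1))\,\mathcal L_\sigma(g_\sigma(u)),\qquad g_\sigma(u)=\frac1\sigma\sum_{j=1}^k(h_{x_j+\sigma u_j}-h_{x_j})\to V_Du .$$
The first factor is the ratio of prior densities, and it converges uniformly on bounded sets of $u$. By (13) and dominated convergence, on each ball $|u|\le K$ this function converges in $L^1(\Pr\otimes\,du)$ to
$$\exp\big(u^*W_D-\tfrac12u^*\Gamma_Du\big).$$
So the posterior conditioned on the ball approaches $\mathcal N(\Gamma_D^{-1}W_D,\Gamma_D^{-1})$ conditioned on the ball, in total variation and in probability.

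By Proposition 3, the expected posterior mass outside the ball, including all other values of $k$, vanishes as $\sigma\to0$ and then $K\to\infty$. The expected Gaussian mass outside the ball also vanishes as $K\to\infty$. This proves part 1.

*Part 2.* By Corollary 3, $\Delta=B$, so $w=0$ almost everywhere on $\Omega$. Hence $\Pi g=0$ almost surely for each $g\in T_\theta$, and Lemma 3b gives $\mathbb E[N(g)\mid Y_O]\to0$ in $L^2$. Integrating the derivative of the data density along the shift gives
$$\big\|\operatorname{Law}((Y+\sigma g)_O)-\operatorname{Law}(Y_O)\big\|_{TV}\le\mathbb E\big|\mathbb E[N(g)\mid Y_O]\big|\to0 .$$
Since $h_{\theta+\sigma u}-h_\theta=\sigma V_\theta u+O(\sigma^2)$, the laws of $(Y+h_{\theta+\sigma u})_O$ and $(Y+h_\theta)_O$ merge in total variation for every fixed $\theta$ and $u$.

Define
$$a_\sigma(u)=\int_{\Theta_D}\Pr\Big(\operatorname{dist}\big(\theta+\sigma u,\ \widehat X_\sigma(Y+h_\theta)\big)\le K\sigma\Big)\,\nu(d\theta).$$
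By the Mecke formula, $a_\sigma(0)$ is the expectation in the theorem. The change of variable $\theta\mapsto\theta+\sigma u$, the continuity of $\mu$ and the merging just proved give $a_\sigma(u)=a_\sigma(0)+o(1)$.

Choose $u_1,\dots,u_M$ at mutual distances greater than $2K$. Each point of the list is within $K\sigma$ of at most one of the points $\theta+\sigma u_j$. Hence $\sum_ja_\sigma(u_j)\le n\lambda|D|$, and
$$\limsup_{\sigma\to0}a_\sigma(0)\le\frac{n\lambda|D|}M .$$
Since $M$ is arbitrary, part 2 follows. ∎
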